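\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\addtocounter{remark}{1}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcounter{example}
\newenvironment{ex*}[1]{\addtocounter{example}{1}\smallbreak\noindent
  {\bf Example \theexample. {\bf #1}}}{\hfill$\Box$\smallbreak}
\newcommand{\realR}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\step}[1]{\smallbreak\noindent{\it #1}}
\DeclareMathOperator{\diag}{diag}

\title{Linear-Cost Control of Positive Systems\\ in Almost Linear Time}
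\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A positive system with linear cost can be optimized by a linear program
with one coefficient per interconnection. This paper shows that solving
the program takes little more time than reading it. Each node chooses
its row of the closed loop matrix from a finite list of nonnegative rows
with positive costs. Suppose that the lists have total size $N$, that
the system is stabilizable, and that $W$ bounds the data, the reciprocal
costs and the optimal cost. Then a randomized algorithm finds a
controller within a factor $1+\epsilon$ of optimal, using
$N^{1+o(1)}\log^{O(1)}(W/\epsilon)$ operations on real numbers in
expectation. The interconnection graph is arbitrary. In particular,
discounted Markov decision processes can be solved in almost linear
time, with polylogarithmic dependence on horizon and accuracy. A similar
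bound follows for synthesis of distributed gains with a scalar
performance output, given a bound on the inverse of the closed loop
matrix. The main tool is a sparse multilevel system of coordinates for
the steady states of a positive system.
\end{abstract}

\section{Introduction}
Optimal control of a network with $n$ states usually involves dense
$n\times n$ matrices, however sparse the network may be. Positive
systems offer a way around this. Their stability and gain are certified
by vectors, and optimal controllers are given by sparse linear programs
\cite{Rami07,Briat13,Rantzer12}. On these grounds, Rantzer
\cite{Rantzer12} argued that the work needed for verification and
synthesis should be proportional to the number of interconnections.
This is clear for the task of checking a given certificate. It is far
from clear for synthesis, since a linear program of linear size still
has to be solved, and simple iterations slow down as the stability
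margin shrinks.

This paper proves the scaling claim for synthesis with a linear cost, up
to a factor $N^{o(1)}$ in the problem size $N$ and logarithmic factors
in magnitudes and accuracy. The algorithm is randomized and time is
counted in operations on real numbers. Three problems are covered:
\begin{enumerate}
\item Each node of a stabilizable positive system selects its row of the
  closed loop matrix from a finite list, at a positive cost. Some
  selections may be destabilizing (Theorem~\ref{thm:main}).
\item A Markov decision process has discount factor $\rho$, rewards in
  $[0,1]$ and $N$ nonzero transition probabilities. An $\epsilon$-optimal
  policy is found in time
  $N^{1+o(1)}\log^{O(1)}\frac{2}{(1-\rho)\epsilon}$ (Example~1).
\item The diagonal gain $L$ in the closed loop matrix $A+ELF$ of
  \cite{Rantzer12} is optimized for a scalar performance output. The
  result competes with all gains whose closed loop matrix has an inverse
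  of prescribed size (Theorem~\ref{thm:gains}).
\end{enumerate}

The linear programs in question are classical in dynamic programming
\cite{Puterman94} and in the theory of Leontief models \cite{Cottle72}.
Their use as Bellman equations for positive systems is described in
\cite{Rantzer22}. Running times have mostly been studied for discounted
problems with $n$ states and $m$ state-action pairs. Apart from
logarithmic factors, value iteration takes time $N/(1-\rho)$ and its
variance reduced versions reach $N+m/(1-\rho)^2$ \cite{Sidford18,Jin24}.
The exact methods of \cite{Graur26} also depend polynomially on
$1/(1-\rho)$. Interior point methods avoid this dependence, but need time
$mn+n^{2.5}$ \cite{Brand21} or the time for multiplying dense
$m\times m$ matrices \cite{Cohen21}. Both bounds are at least quadratic
in $n$.

More is known in special cases. A fixed controller can be evaluated in
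nearly linear time \cite{Cohen18,Ahmadinejad19}, and such evaluations
are used below as a subroutine. Programs with two variables per
inequality, which correspond to deterministic transitions, can be solved
in time $m+n^{1.5}$ \cite{Jiang25}. Minimum cost flow is solvable in
almost linear time \cite{Chen22}, and recently Wice \cite{Wice26}
obtained nearly linear time.

The overall plan of our algorithm is taken from \cite{Wice26}. Halving
the barrier parameter moves the central path by a vector that has small
$\ell_1$-norm in suitable fixed coordinates, and such a vector can be
found by an accelerated coordinate method. The coordinates in
\cite{Wice26} are graph cuts. They work because each constraint of a
flow problem involves the difference between two potentials. Here a
constraint compares one value with an average of several others, so
all constraints can change little while differences along edges change a
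lot. The main contributions are therefore new coordinates, which are
adapted to such averages, and a sparse realization that keeps track of
the cancellations between them.

After the notation in section~\ref{sec:notation}, the synthesis results
are stated in section~\ref{sec:synthesis}. The coordinates are
constructed in section~\ref{sec:coord} and the realization in
section~\ref{sec:real}. Section~\ref{sec:ineq} gives a method for sparse
linear inequalities. These three parts are combined for discounted
problems in section~\ref{sec:path}, and section~\ref{sec:general}
removes the discounting.

\section{Notation}
\label{sec:notation}
Inequalities between vectors or matrices are element-wise. So are
products, quotients and scalar functions of vectors. The unit vectors
are $e_i$, the vector of ones is $\one$, and $P_a$ is row $a$ of the
matrix $P$. Vector norms are written $|\cdot|_1$ and $|\cdot|_\infty$,
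and the induced matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. A
square matrix is \emph{Metzler} if it is nonnegative off the diagonal.
\emph{Hurwitz} and \emph{Schur} refer to asymptotic stability in
continuous and discrete time. Logarithms are natural.

\emph{Time} is the number of arithmetic operations, comparisons,
evaluations of elementary functions, memory accesses and draws of
uniform random numbers. The symbol $N^{o(1)}$ always stands for a bound
$N^{O(1/\log\log N)}$ with an absolute constant. We assume that $N$
exceeds a fixed constant, which can be arranged by adding isolated
nodes. A matrix is called \emph{thin} if its entries have absolute value
at most $N^{o(1)}$ and each row and column has at most $N^{o(1)}$ nonzero
entries.

Three known subroutines are needed.
\begin{prp}
\label{prp:tools}
\mbox{}
\begin{description}
\item[(\theprp.1)] Let the square matrix $M$ have $k$ nonzero entries,
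  all of absolute value at most $W$ and nonpositive off the diagonal.
  Suppose that all row sums, or all column sums, are at least $1/W$.
  Then $M^{-1}b$ can be computed with relative error $\epsilon$ in
  expected time $k\log^{O(1)}(2kW/\epsilon)$ \cite{Cohen18}.
\item[(\theprp.2)] Draw $O(\log N)$ vectors $\chi$ with independent
  standard Cauchy entries. For any fixed $u$, the median of the numbers
  $|u^T\chi|$ is within a factor two of $|u|_1$, except with probability
  $N^{-10}$ \cite{Indyk06}.
\item[(\theprp.3)] Given $Y\in\realR^{k\times d}$, time $kd^{O(1)}$
  suffices to find a set $I$ of linearly independent rows and a matrix
  $V$ with entries in $[-2,2]$ such that $Y=VY_I$ \cite{Awerbuch08}.
\end{description}
\end{prp}

\section{Control Synthesis in Almost Linear Time}
\label{sec:synthesis}
Consider $n$ nodes and $m$ \emph{actions}. Action $a$ belongs to node
$i(a)$ and consists of a nonnegative row $P_a\in\realR^{1\times n}$ and a
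cost $c_a>0$. Every node has at least one action. Let
$P,S\in\realR^{m\times n}$ have the rows $P_a$ and $e_{i(a)}^T$. The
\emph{size} $N$ is $m$ plus the number of nonzero entries of $P$.

A \emph{policy} $\sigma$ selects one action at each node, and a
\emph{mixed policy} selects a convex combination. The result is a
positive system
\begin{align*}
  \xi(t+1)=P_\sigma\xi(t)+c_\sigma w(t).
\end{align*}
The policy is \emph{stabilizing} if $P_\sigma$ is Schur. In that case
\begin{align*}
  \xi_\sigma=(I-P_\sigma)^{-1}c_\sigma
\end{align*}
lists the gains from $w$ to the states. Equivalently,
$\xi_\sigma^Tx(0)$ is the total cost $\sum_tc_\sigma^Tx(t)$ in the system
$x(t+1)=P_\sigma^Tx(t)$. It is well known that all entries of
$\xi_\sigma$ can be minimized at once by means of the inequality
\begin{align}
  Sv\le c+Pv.
  \label{eqn:bellman}
\end{align}

\begin{prp}
\label{prp:bellman}
The following statements are equivalent:
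\begin{description}
\item[(\theprp.1)] Some mixed policy is stabilizing.
\item[(\theprp.2)] The inequality (\ref{eqn:bellman}) has a greatest
  solution $\xi^*$.
\end{description}
Moreover, $\xi^*\le\xi_\sigma$ for every stabilizing mixed policy, with
equality for some stabilizing policy.
\end{prp}
\begin{pf}
The solution set of (\ref{eqn:bellman}) is closed, contains zero and is
closed under element-wise maxima. If $\sigma$ is stabilizing, the set is
bounded above by $\xi_\sigma$, so it has a greatest element. Conversely,
a greatest solution attains equality for some action at each node, since
the entry of that node could otherwise be increased. These actions give
$\xi^*=c_\sigma+P_\sigma\xi^*$. Hence $\xi^*>0$ and
$P_\sigma\xi^*<\xi^*$, so $P_\sigma$ is Schur by
\cite[Proposition~2]{Rantzer12}.
\end{pf}

The main result is the following.
\begin{thm}
\label{thm:main}
Let $W\ge2$ and $0<\epsilon<1$ be given. Suppose that some mixed policy
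is stabilizing and that all entries of $P$, $c$, $1/c$ and $\xi^*$ are at
most $W$. Then a randomized algorithm with expected time
\begin{align*}
  N^{1+o(1)}\log^{O(1)}(W/\epsilon)
\end{align*}
finds a policy $\sigma$ and a vector $v>0$ such that
\begin{align}
  Sv&\le c+Pv,& \frac{c_\sigma}{1+\epsilon}+P_\sigma v&\le v.
  \label{eqn:cert}
\end{align}
In particular, $\sigma$ is stabilizing and
$v\le\xi^*\le\xi_\sigma\le(1+\epsilon)v$.
\end{thm}

\begin{rmk}
Each node can check its own rows of (\ref{eqn:cert}), so the output
includes a distributed certificate of near optimality. The algorithm
that finds it is centralized. Its overhead $N^{o(1)}$ is far too large
for practical use, and no claim is made about bit complexity.
\end{rmk}

The proof occupies sections~\ref{sec:coord}--\ref{sec:general}. Two
consequences are given first.

\begin{ex*}{Markov decision processes.}
Let action $a$ have reward $r_a\in[0,1]$, and let $P_a$ be its vector of
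transition probabilities multiplied by the discount factor $\rho<1$. Put
$c_a=2-r_a$ and $W=2/(1-\rho)$. The vector of discounted rewards of a
policy is $W\one-\xi_\sigma$. Theorem~\ref{thm:main} with accuracy
$\epsilon/W$ therefore gives a policy that is $\epsilon$-optimal from
every initial state, in expected time
$N^{1+o(1)}\log^{O(1)}\frac{2}{(1-\rho)\epsilon}$.
\end{ex*}

Next, let $\mathcal{D}$ be the set of diagonal matrices with entries in
$[0,1]$. The synthesis problem of \cite[Theorem~7]{Rantzer12} is to
choose $L\in\mathcal{D}$ to minimize the $L_\infty$-induced gain
$\gamma(L)$ of
\begin{align*}
  \dot x&=(A+ELF)x+(B+ELH)w\\
  z&=(C+GLF)x+(D+GLH)w.
\end{align*}
For this problem, let $N$ be the sum of the dimensions, the number of
nonzero data entries and the number of nonzero products $E_{ik}F_{kj}$.

\begin{thm}
\label{thm:gains}
Suppose that $z$ is scalar and $F,H\ge0$. For all $L\in\mathcal{D}$, let
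$A+ELF$ be Metzler and the other three closed loop matrices nonnegative.
Let $W\ge2$ bound the absolute values of the data. Define
$\mathcal{D}_W$ as the set of $L\in\mathcal{D}$ such that $A+ELF$ is
Hurwitz and $\|(A+ELF)^{-1}\|_\infty\le W$, and assume that it is
nonempty. Then, for $0<\epsilon<1$, a stabilizing $L\in\mathcal{D}$ with
\begin{align*}
  \gamma(L)\le\inf_{L'\in\mathcal{D}_W}\gamma(L')+\epsilon
\end{align*}
can be found in expected time $N^{1+o(1)}\log^{O(1)}(W/\epsilon)$.
\end{thm}

\begin{rmk}
Transposition gives the corresponding result for the $L_1$-induced gain
when $w$ is scalar and $E,G\ge0$. The two versions cover the
transportation networks and the first order vehicle formations of
\cite{Rantzer12}, with $N$ proportional to the number of nodes and links.
\end{rmk}

\begin{rmk}
With a vector output the problem is as general as linear programming.
Already for a system without states and with $H=\one$, it asks for the
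minimum of $\max_i(D_i+G_i\ell)$ over $0\le\ell\le\one$, where $G$ is
arbitrary.
\end{rmk}

\begin{pf*}{Proof of Theorem~\ref{thm:gains}.}
Split $E=E_+-E_-$ and $G=G_+-G_-$ into positive and negative parts. Put
\begin{align*}
  \begin{bmatrix}A_0&B_0\\C_0&D_0\end{bmatrix}
  =\begin{bmatrix}A&B\\C&D\end{bmatrix}
  -\begin{bmatrix}E_-\\G_-\end{bmatrix}\begin{bmatrix}F&H\end{bmatrix}.
\end{align*}
Each entry is the minimum over $\mathcal{D}$ of the corresponding closed
loop entry. Hence $A_0$ is Metzler and $B_0,C_0,D_0\ge0$. With
$\theta=W+NW^2$, the equations
\begin{align*}
  p&=(I+A_0^T/\theta)p+F^Tq/\theta+C_0^T/\theta\\
  q&=L(E_+^Tp+G_+^T)+(I-L)(E_-^Tp+G_-^T)
\end{align*}
have nonnegative coefficients. They are of the form
$\xi=c_\sigma+P_\sigma\xi$ with size $O(N)$, where each entry of $p$ has
one action, each entry of $q$ has two, and $L$ is a mixed policy.
Elimination of $q$ gives $(A+ELF)^Tp+(C+GLF)^T=0$. By
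\cite[Propositions~1 and~2]{Rantzer12}, the policy is stabilizing if and
only if $A+ELF$ is Hurwitz. The induced gain equals the static gain
\cite[Theorem~3]{Rantzer12}, so
\begin{align*}
  \gamma(L)=(p^TB_0+q^TH+D_0)\one,
\end{align*}
which is nondecreasing in $(p,q)$.

Add $\epsilon'>0$ to all costs. For $L'\in\mathcal{D}_W$, the entries of
$(I-P_\sigma)^{-1}$ are at most $(NW)^{O(1)}$, so $(p,q)$ grows by at most
$(NW)^{O(1)}\epsilon'$. Applying Theorem~\ref{thm:main} with accuracy
$\epsilon'=\epsilon/(NW)^{O(1)}$ gives the result.
\end{pf*}

\section{Sparse Coordinates for Positive Systems}
\label{sec:coord}
The steady state response $M^{-1}e_k$ of a positive system
$\dot v=-Mv+w$ is usually a dense vector. The next theorem shows that all
these responses can be assembled, with small coefficients, from vectors
whose supports overlap very little.

\begin{thm}
\label{thm:coord}
Let $n\le N$ and let $M\in\realR^{n\times n}$ have $O(N)$ nonzero
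entries, of absolute value at most $W\ge2$. Suppose that $-M$ is Metzler
and $M^T\one\ge\one/2$. A randomized algorithm with expected time
$N^{1+o(1)}\log^{O(1)}W$ computes a matrix $\Psi\ge0$ with $n$ rows, an
ordering of the nodes $1,\ldots,n$, and for each column of $\Psi$ a family
of disjoint intervals in this ordering. With probability at least $0.9$
they have the following properties:
\begin{description}
\item[(\theprp.1)] $\|M\Psi\|_1\le3$.
\item[(\theprp.2)] $|f|_\infty\le N^{o(1)}|\Psi^TM^Tf|_\infty$ for all
  $f\in\realR^n$.
\item[(\theprp.3)] Each column has at most $N^{o(1)}$ intervals and
  vanishes outside them. Each node lies in the intervals of at most
  $N^{o(1)}$ columns.
\end{description}
\end{thm}

\begin{rmk}
Since $M$ is invertible, duality between the norms $|\cdot|_1$ and
$|\cdot|_\infty$ turns (\ref{thm:coord}.2) into the statement that every
$v\in\realR^n$ has a representation
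\begin{align}
  v&=\Psi\alpha,&|\alpha|_1&\le N^{o(1)}|Mv|_1.
  \label{eqn:represent}
\end{align}
\end{rmk}

\begin{ex*}{A chain of buffers.}
The model to keep in mind is the second difference matrix $M$ on a chain
of $2^d-1$ nodes, with zero boundary values. Take as columns the hat
functions with slopes $\pm1/2$ on the dyadic intervals. For the hat
$\psi$ on $[k-l,k+l]$ we get $f^TM\psi=f_k-(f_{k-l}+f_{k+l})/2$. Working
from long intervals to short ones gives
$|f|_\infty\le d\,|\Psi^TM^Tf|_\infty$, and each node lies under at most
$d$ hats.
\end{ex*}

On a general graph, the dyadic points are replaced by random sets of
landmarks. The support of a hat is grown by a rule modeled on the
divisible sandpile \cite{Levine09}. An entropy estimate, of the kind used
for harmonic functions in \cite{Benjamini15}, shows that most landmarks
can then be discarded.

\begin{pf*}{Proof of Theorem~\ref{thm:coord}.}
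Define
\begin{align*}
  J&=\lceil\tfrac14\log\log N\rceil,&K&=\lceil N^{6/J}\rceil,&
  \beta&=\frac1{8J},
\end{align*}
and let $\eta_J=\beta/(140\log2N)$ and $\eta_{j-1}=\eta_j^5$ for
$j=J,\ldots,1$. Then $\log(1/\eta_0)=O(\sqrt{\log N})$, so $K$ and
$1/\eta_0$ are both $N^{o(1)}$. Also, $K$ grows faster than every power of
$\log N$. Each of the $N^{2+o(1)}$ concentration estimates below fails
with probability at most $N^{-10}$, and we assume that they all hold.

Add a node $0$, called the \emph{ground}, and extend every
$f\in\realR^n$ by $f_0=0$. Probability distributions on
$\{0,\ldots,n\}$ are written as row vectors.

\step{Step 1: Exit columns.}
Given $U\subset\{1,\ldots,n\}$ and $k\in U$, let $\psi$ vanish outside $U$
and let $M\psi$ agree with $e_k$ on $U$. The principal submatrices of $M$
have nonnegative inverses, so $\psi\ge0$. Outside $U$, the entries of
$-M\psi$ are nonnegative. Their sum is at most one, because
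$\one^TM\psi\ge0$. Placing the remaining mass at the ground gives a
distribution $\nu$ that vanishes on $U$ and satisfies
$f^TM\psi=f_k-\nu f$.

We solve for $\psi$ by (\ref{prp:tools}.1), replace negative entries by
zero, and rescale $\nu$ if necessary. This gives $\psi\ge0$ supported in
$U$ and a distribution $\nu$ vanishing on $U$ such that
\begin{align}
  |f^TM\psi-(f_k-\nu f)|\le\eta_0|f|_\infty\quad\hbox{for all }f.
  \label{eqn:exit}
\end{align}
The time is $N^{o(1)}\log^{O(1)}W$ per nonzero entry in the columns of
$M$ indexed by $U$. If $k\notin U$, let $\psi=0$ and let $\nu$ be the
point mass at $k$. We call $\psi$ and $\nu$ the \emph{exit column} and
\emph{exit distribution} of $(k,U)$. All columns of $\Psi$ will be exit
columns, so (\ref{eqn:exit}) proves (\ref{thm:coord}.1).

\step{Step 2: The columns of one level.}
Level $j$ has a set $C_j\subset\{1,\ldots,n\}$ of \emph{landmarks} and a
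stochastic matrix $\Pi_j$, whose row $\pi_i$ is a distribution on
$C_j\cup\{0\}$ for each node $i$. The row $\pi_0$ is the point mass at the
ground. Initially $C_0=\{1,\ldots,n\}$ and $\Pi_0=I$. Steps~2 and~3 are
carried out for $j=0,\ldots,J-1$.

Let $\widehat\pi_i$ be the empirical distribution of $K^5$ fresh samples
from $\pi_i$, and let $\widehat\Pi$ have these rows. Hoeffding's
inequality gives $|\widehat\pi_i-\pi_i|_\infty\le K^{-2}$. For
$A\subset C_j$ with at most $K$ elements, define
\begin{align*}
  U(A)=\{i:\ \widehat\pi_i(A)\ge1-2\beta\}.
\end{align*}
Since $1/K\le\beta$, we have
\begin{align}
  \begin{aligned}
  \pi_i(A)&\ge1-3\beta&&\hbox{for }i\in U(A),\\
  \pi_i(A)&\le1-\beta&&\hbox{for }i\notin U(A).
  \end{aligned}
  \label{eqn:majority}
\end{align}

Treat the landmarks $k\in C_j$ one at a time. For each $k$, form sets
$A_1,\ldots,A_K$ and distributions $\nu_1,\ldots,\nu_K$ as follows. A
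landmark is \emph{crowded} once it has belonged to $K^3$ of the sets
formed at this level. Let $A_r$ consist of the landmarks $l$ that are not
yet crowded and satisfy
\begin{align*}
  \sum_{r'<r}(\nu_{r'}\widehat\Pi)(l)\ge1.
\end{align*}
There are fewer than $K$ of them. Add the exit column of $(k,U(A_r))$ to
$\Psi$, and let $\nu_r$ be the exit distribution. At the end of the
level, at most $|C_j|/K$ landmarks are crowded.

Define a Markov chain $Q$ on $C_j\cup\{0\}$ by making the ground
absorbing and setting
\begin{align*}
  Q_k=\frac1K\sum_{r=1}^K\nu_r\Pi_j.
\end{align*}
Write $Q_k=Q'_k+Q''_k$, where $Q'_k$ collects the part of each term
$\nu_r\Pi_j/K$ that lies in $A_r$. Then
\begin{align}
  |Q'_k|_1&\le1-\beta,&Q''_k(l)&\le3/K
  \label{eqn:spread}
\end{align}
for every landmark $l$ that never becomes crowded. The first bound
follows from (\ref{eqn:majority}), as $\nu_r$ vanishes on $U(A_r)$. For
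the second, note that the indices $r$ with $l\notin A_r$ form an initial
segment. Over this segment the numbers $(\nu_r\widehat\Pi)(l)$ add up to
at most two, so the numbers $(\nu_r\Pi_j)(l)$ add up to at most three.

\step{Step 3: The next level.}
Let $C_{j+1}$ contain the crowded landmarks and, independently with
probability $K^{-1/2}$, each of the others. The expected number of
landmarks shrinks by at least the factor $\sqrt K/2$ per level. Hence
$C_J$ is empty except with probability $2^JN^{-2}$, and we assume that it
is empty.

Put $\eta=\eta_{j+1}$ and $R=\lceil4\log(2N)/(\beta\eta^3)\rceil$, so that
$28R\eta^4\le1$. Write $Q^t_k$ for row $k$ of $Q^t$. Say that $l$
\emph{matches} $k$ if
\begin{align}
  |Q^{t+1}_k-Q^t_l|_1\le\eta\quad\hbox{for some }t\in\{0,\ldots,R-1\}.
  \label{eqn:match}
\end{align}
For each $k\in C_j$, draw $K$ samples $l$ from $Q_k$. Estimate the
distances in (\ref{eqn:match}) by (\ref{prp:tools}.2), using the vectors
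$Q^t\chi$. If some sample $l\in C_{j+1}\cup\{0\}$ has an estimate of at
most $2\eta$, choose one such $l$ as the \emph{link} of $k$. A link
satisfies (\ref{eqn:match}) with $4\eta$ in place of $\eta$. The ground is
linked to itself.

We claim that every $k$ without a link satisfies
\begin{align}
  Q_k(\{l:\ l\hbox{ does not match }k\})\ge\beta/2.
  \label{eqn:nomatch}
\end{align}
Suppose that (\ref{eqn:nomatch}) fails, a property that depends only on
$Q$. By (\ref{eqn:spread}), the matches have $Q''_k$-mass at least
$\beta/2$. Either $\beta/4$ of this mass lies on the ground and the
crowded landmarks, or $\beta/4$ lies on the other landmarks, in atoms of
size at most $3/K$. In both cases, the matches in $C_{j+1}\cup\{0\}$ have
mass at least $\beta/(8\sqrt K)$. In the second case this is Chernoff's
bound, with failure probability $\exp(-\beta\sqrt K/96)$. One of the $K$
samples is then such a match, except with probability
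$\exp(-\beta\sqrt K/8)$, and $k$ gets a link. This proves the claim.

Run the chain $k_0=k,k_1,\ldots,k_R$. Stop at the first of
$k_0,\ldots,k_{R-1}$ that has a link, and output this link. If there is
none, the run \emph{fails} and the output is the ground. Let row $k$ of
the matrix $T_j$ be the distribution of the output, and define
$\Pi_{j+1}=\Pi_jT_j$.

A run fails with probability at most $\eta$. To see this, note that the
distributions $q_t=Q^{R-t}_{k_t}$ form a martingale. The expected drop in
Shannon entropy from $q_t$ to $q_{t+1}$ therefore equals the expected
relative entropy of $q_{t+1}$ with respect to $q_t$. Pinsker's inequality
gives
\begin{align*}
  \frac12\sum_{t=0}^{R-1}\mathbf{E}\,|q_{t+1}-q_t|_1^2\le\log(n+1)\le\log2N.
\end{align*}
Whenever $k_t$ has no link, (\ref{eqn:nomatch}) shows that the
conditional expectation of $|q_{t+1}-q_t|_1^2$ is at least
$\beta\eta^2/2$. So the failure probability is at most
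$4\log(2N)/(R\beta\eta^2)\le\eta$.

\step{Step 4: Proof of (\ref{thm:coord}.2).}
Suppose that $|f|_\infty=1$ and $|\Psi^TM^Tf|_\infty\le\eta_0$. We show by
induction that
\begin{align}
  |f-\Pi_jf|_\infty+2\eta_0\le7\eta_j.
  \label{eqn:induction}
\end{align}
This is clear for $j=0$. Assume it for $j$, and write
$d=7\eta_j=7\eta^5$. By (\ref{eqn:exit}), every exit distribution $\nu_r$
of $k$ has $|f_k-\nu_rf|\le2\eta_0$. Hence $|f_k-Q_kf|\le d$ on
$C_j\cup\{0\}$, and consequently $|f_k-Q^t_kf|\le td$. The values of $f$ at
a landmark and at its link thus differ by at most $2Rd+4\eta$. By
optional stopping, the expected value of $f$ at the point where a run
from $k$ stops, taken as $k_R$ if it fails, is within $Rd$ of $f_k$.
Failed runs contribute a further error of at most $\eta$. Altogether
\begin{align*}
  |f-\Pi_{j+1}f|_\infty\le d+3Rd+5\eta\le28R\eta^5+5\eta\le6\eta,
\end{align*}
which gives (\ref{eqn:induction}) for $j+1$. However, $C_J$ is empty, so
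$\Pi_Jf=0$ and (\ref{eqn:induction}) implies $1\le7\eta_J$. This
contradiction proves (\ref{thm:coord}.2) with the factor $1/\eta_0$.

\step{Step 5: The ordering.}
After all levels are complete, build a random forest. At level
$j=0,\ldots,J-1$, it has $K$ \emph{clones} of each element of
$C_j\cup\{0\}$. For $j<J-1$, each clone of $k$ independently draws $l$
from row $k$ of $T_j$ and takes a uniformly random clone of $l$ at level
$j+1$ as its parent.

Fix a set $A$ formed at level $j$. For $k$ at level $j'\le j$, let
$\phi_{j'}(k)$ be the fraction of its clones whose ancestor at level $j$
is a clone of an element of $A$. Given the forest above level $j'<j$,
this fraction is an average of $K$ independent indicators with mean
$(T_{j'}\phi_{j'+1})(k)$. By Hoeffding's inequality it is within
$\beta/J$ of that mean. Adding the errors and using (\ref{eqn:majority})
gives
\begin{align*}
  \phi_0(i)\ge\pi_i(A)-\beta\ge1-\frac1{2J}\quad\hbox{for }i\in U(A).
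\end{align*}

For each node $i$ and each level $j$, select one set $A(i,j)$ formed at
that level with $i\in U(A(i,j))$, if there is any. By the last bound,
some clone of $i$ has its ancestors in all the selected sets. Represent
$i$ by this leaf, and order the nodes by a depth-first traversal of the
forest. The nodes represented below a given clone then form an interval.

Consider a column built from a set $A$ at level $j$, and let $A^+$ be the
union of the sets of that level which meet $A$. Give the column the
intervals of the clones of $A^+$ at level $j$. They are disjoint. They
also cover $U(A)$. Indeed, for $i\in U(A)$ both $A$ and $A(i,j)$ have
$\widehat\pi_i$-mass above $1/2$, so they meet and $A(i,j)\subset A^+$.
A set has at most $K$ elements, and a landmark lies in at most $K^3$ sets
per level. Hence a column has at most $K^6$ intervals, and a node lies in
the intervals of at most $JK^7$ columns. This proves (\ref{thm:coord}.3).

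\step{Step 6: Time.}
To compute the sets $U(A)$, store for each landmark $l$ the list of nodes
with $\widehat\pi_i(l)>0$. These lists have total length at most $nK^5$
and each is read at most $K^3$ times. In particular, a node lies in at
most $K^8$ sets $U(A)$ per level. So the exit columns, the exit
distributions and the products $\nu_r\widehat\Pi$ have total size
$N^{1+o(1)}$ and are found within the stated time.

The matrices $\Pi_j$, $Q$ and $T_j$ are never formed. A sample from a row
of $\Pi_{j+1}$ takes at most $R+1$ samples from rows of $\Pi_j$ and $R$
from stored exit distributions. Similarly, backward recursion over the
$R$ steps of a run multiplies a vector by $\Pi_{j+1}$ using $R+1$
multiplications by $\Pi_j$ and time $N^{1+o(1)}$. The product of the
numbers $R+1\le\eta^{-4}$ over all levels is at most $1/\eta_0$. Thus each
sample takes time $N^{o(1)}$ and each multiplication $N^{1+o(1)}$. The
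construction uses $N^{1+o(1)}$ samples and $N^{o(1)}$ multiplications.
\end{pf*}

\section{A Sparse Realization}
\label{sec:real}
In this section and in section~\ref{sec:path}, $P\ge0$ is assumed to be
\emph{discounted} in the following sense: each row has at most two
nonzero entries, and $P\one\le(1-\delta)\one$ for a given
$\delta\in(0,1/2]$. A \emph{flow} is a vector $x>0$ in $\realR^m$ such
that
\begin{align*}
  \one/2\le(S-P)^Tx\le2\cdot\one.
\end{align*}
Summing the entries shows that $|x|_1\le2n/\delta$. Given a flow, define
\begin{align*}
  X&=\diag(x)(S-P),&M&=S^TX.
\end{align*}
Then $M$ satisfies the assumptions of Theorem~\ref{thm:coord} with
$W=2n/\delta$. The following version of the maximum principle corresponds
to the fact that a unit source in a resistor network drives at most a
unit current through any branch.

\begin{prp}
\label{prp:unit}
All entries of $XM^{-1}$ lie in $[-1,1]$.
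\end{prp}
\begin{pf}
Fix an action $a$. Let $i=i(a)$, $u^T=X_aM^{-1}$ and $g=M^{-1}e_i\ge0$.
For $l\ne i$, the equation $(Mg)_l=0$ expresses $g_l$ as a combination of
entries of $g$, with nonnegative weights of sum less than one. So $g$ is
largest at $i$, and $X_{a'}g\ge0$ for all actions $a'$ of node $i$. These
numbers add up to $(Mg)_i=1$, and therefore $u_i=X_ag\in[0,1]$.

The vector $y=Su-e_a$ satisfies $X^Ty=0$. For $l\ne i$ this reads
\begin{align*}
  (S^Tx)_l\,u_l=\sum_{a'}x_{a'}P_{a'l}\,y_{a'}.
\end{align*}
Since $P^Tx<S^Tx$, either $y=0$ or $|u_l|<|y|_\infty$ for all $l\ne i$.
Thus $|y|_\infty$ is attained at an action of node $i$, where $y$ equals
$u_i$ or $u_i-1$. It follows that $|y|_\infty\le1$ and $|u|_\infty\le1$.
\end{pf}

A column of $X\Psi$ can have many entries of order one. In that case
$X\Psi\alpha$ is small only through cancellation. The next theorem
realizes $X\Psi$ as the static gain of a sparse system in which the
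cancellation also takes place in the states. The construction uses nested
bases, as for hierarchical matrices \cite{Hackbusch02}.

\begin{thm}
\label{thm:real}
Let $P$ be discounted and $x$ a flow, and let $\Psi$ satisfy
(\ref{thm:coord}.1) and (\ref{thm:coord}.3). In time $N^{1+o(1)}$ one can
compute thin matrices $\cA,\cB,\cC,\cZ$ of dimensions at most
$N^{1+o(1)}$ such that
\begin{description}
\item[(\theprp.1)] $X\Psi=\cC(I-\cA)^{-1}\cB$,
\item[(\theprp.2)] $\|(I-\cA)^{-1}\|_\infty\le N^{o(1)}$,
\item[(\theprp.3)] $(I-\cA)^{-1}\cB=\cZ X\Psi+\cE$, where
  $\|\cE\|_1\le N^{o(1)}$.
\end{description}
\end{thm}
\begin{pf}
Discard zero columns of $\Psi$. Write $Y=X\Psi$ and let $\Lambda=N^{o(1)}$
be the bound in (\ref{thm:coord}.3). By Proposition~\ref{prp:unit} and
(\ref{thm:coord}.1), the entries of $Y$ lie in $[-3,3]$. Order the actions
according to their nodes, so that the intervals of each column $\psi$
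become intervals of actions. Call $Y_{a\psi}$ an \emph{inner} entry if $a$
lies in one of these intervals, and an \emph{outer} entry otherwise.

An outer entry equals $-x_aP_a\psi\le0$. Hence outer entries do not cancel
in $S^TX\psi=M\psi$, and their absolute values add up to at most three in
each column. Each row has at most $2\Lambda$ nonzero outer entries, as
$P_a$ has at most two nonzero entries.

Bisect the list of actions repeatedly. This gives a binary tree of
\emph{blocks} with $h=O(\log N)$ levels and single actions as leaves. We
shall define a state vector $w$, depending linearly on $\alpha$, such that
$w=\cA w+\cB\alpha$ and $Y\alpha=\cC w$. The matrix $\cA$ only passes
values from a block to its children, so it is nilpotent.

\step{Inner states.}
Say that $\psi$ \emph{covers} a block $b$ if $b$ is contained in one of
its intervals. At most $\Lambda$ columns cover $b$. Apply
(\ref{prp:tools}.3) to the submatrix of $Y$ with the rows in $b$ and these
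columns. This gives a set $I(b)\subset b$ of at most $\Lambda$ actions and
a matrix $V^b$. The range of $V^b$ equals the range of the submatrix, and
$V^b$ recovers every vector in this range from its entries in $I(b)$.
Introduce the states
\begin{align*}
  w_{b,a}=\sum_{\psi\ {\rm covers}\ b}Y_{a\psi}\alpha_\psi,\qquad a\in I(b).
\end{align*}
If $b'$ is the parent of $b$, then
\begin{align*}
  w_{b,a}=V^{b'}_aw_{b'}
  +\sum_{\psi\ {\rm covers}\ b\ {\rm but\ not}\ b'}Y_{a\psi}\alpha_\psi.
\end{align*}
At the root, the definition itself is used as the state equation. A
column $\psi$ enters the equations of at most $2\Lambda h$ blocks, so the
coefficients form thin matrices.

The restriction to $b$ of the range of $V^{b'}$ lies in the range of
$V^b$. By induction, the product of the transition matrices from any
ancestor $b''$ down to $b$ is therefore the submatrix of $V^{b''}$ with
rows in $I(b)$. Its entries lie in $[-2,2]$. So the rows of
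$(I-\cA)^{-1}$ for inner states have $\ell_1$-norm at most $2\Lambda h$.

\step{Outer states.}
Let $\theta_{b,\psi}\in[-3,0]$ be the sum of the outer entries of column
$\psi$ in block $b$. Whenever it is nonzero, introduce the state
$w_{b,\psi}=\theta_{b,\psi}\alpha_\psi$. This is the state equation at the
root. Elsewhere we use
\begin{align*}
  w_{b,\psi}=(\theta_{b,\psi}/\theta_{b',\psi})\,w_{b',\psi}.
\end{align*}
There are at most $2\Lambda mh$ outer states. The quotients lie in
$[0,1]$, so the corresponding rows of $(I-\cA)^{-1}$ have $\ell_1$-norm at
most $h$. This proves (\ref{thm:real}.2). The entry $(Y\alpha)_a$ is the
sum of the states at the leaf $\{a\}$, of which there are at most
$2\Lambda+1$. This defines $\cC$ and proves (\ref{thm:real}.1).

\step{Cancellation.}
Let $\cZ$ have the row $e_a^T$ for the inner state $(b,a)$ and zero rows
for outer states. Each column of $\cZ$ has at most $h$ nonzero entries.
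Consider column $\psi$ of $\cE=(I-\cA)^{-1}\cB-\cZ Y$. The outer states
contribute at most $3h$ to its $\ell_1$-norm. The entry for $(b,a)$ is
zero if $\psi$ covers $b$, and $-Y_{a\psi}$ otherwise. Among the latter,
outer entries contribute at most $3h$. Inner entries occur only if $b$
meets an interval of $\psi$ without being contained in it. There are at
most $2\Lambda h$ such blocks, and each contributes at most $3\Lambda$.
This proves (\ref{thm:real}.3).

Each level of the tree takes time $m\Lambda^{O(1)}$.
\end{pf}

\section{Scalable Solution of Linear Inequalities}
\label{sec:ineq}
Sparse inequalities can be solved to moderate accuracy in a time governed
by the $\ell_1$-norm of a solution. The method below is a variant of
linear coupling \cite{AllenZhu17} with the adaptive sampling and lazy
updates of \cite{Wice26}. See also \cite{SidfordTian18}. The notation in
this section is local.

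\begin{thm}
\label{thm:ineq}
Let $A\in[-1,1]^{m\times n}$ have at most $\Delta$ nonzero entries in each
row and column. Suppose that $Au\le b$ for some $u$, and let
$R\ge\max\{m+n,|u|_1,|b|_1\}$ and $0<\epsilon<1$ be given. Then, with
probability at least $3/4$, a vector $u'$ with $Au'\le b+\epsilon\one$ is
found in time $O(\Delta^3R\log^3(R)/\epsilon)$.
\end{thm}
\begin{pf}
Discard zero columns. Put $\Phi_0=2R\log4R$ and $h=1/(200\Delta\Phi_0)$.
The algorithm has variables $x,\omega\in\realR^n$ and $t$, all initially
zero. They determine
\begin{align*}
  y&=\exp(Ax-tb),&g&=A^Ty,&\ell_i&=\sum_a|A_{ai}|y_a.
\end{align*}
Note that $|g_i|\le\ell_i$. The algorithm also keeps rates $p_i$ with
\begin{align}
  \cosh\omega_i+\ell_i\le p_i\le\cosh\omega_i+9\ell_i.
  \label{eqn:rates}
\end{align}
Each step begins with the \emph{drift}
\begin{align*}
  x&\leftarrow x+h\sinh\omega,&t&\leftarrow t+h.
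\end{align*}
Then at most one index is drawn, index $i$ having probability $hp_i$, and
it makes the \emph{jump}
\begin{align*}
  x_i&\leftarrow x_i-\frac{g_i}{2\ell_i},&
  \omega_i&\leftarrow\omega_i-\frac{g_i}{p_i}.
\end{align*}
Here $g$, $\ell$ and $p$ are evaluated after the drift. The algorithm
gives up if $h\one^Tp>1$ or if the time bound is exceeded.

Consider the Lyapunov function
\begin{align*}
  \Phi=\one^Ty+\one^T\cosh\omega-u^T\omega+R\log4R.
\end{align*}
Initially $\Phi\le\Phi_0$. From $|u_i|\le R$ we get
$u_i\omega_i\le|u_i|\log4R+e^{|\omega_i|}/4$, so
$\Phi\ge\one^Ty+\frac12\one^T\cosh\omega$.

Suppose that $\Phi\le4\Phi_0$ at the start of a step. The drift changes
the exponents $Ax-tb$ by a vector of $\ell_1$-norm
\begin{align}
  h|A\sinh\omega-b|_1\le9h\Delta\Phi_0<1.
  \label{eqn:drift}
\end{align}
Afterwards $\one^Ty\le12\Phi_0$, so
$\one^Tp\le8\Phi_0+108\Delta\Phi_0\le1/h$ and the draw is well defined. By
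convexity and $Au\le b$, the drift increases $\Phi$ by at most
\begin{align*}
  hy^T(A\sinh\omega-b)\le hg^T(\sinh\omega-u).
\end{align*}
Using $e^r\le1+r+r^2$ for $|r|\le1$, a jump at $i$ increases $\Phi$ by at
most
\begin{align*}
  -\frac{g_i}{p_i}(\sinh\omega_i-u_i)
  +\frac{g_i^2\cosh\omega_i}{p_i^2}-\frac{g_i^2}{4\ell_i}.
\end{align*}
The last two terms have a nonpositive sum, because (\ref{eqn:rates})
gives $p_i^2\ge4\ell_i\cosh\omega_i$. In expectation, the first term
cancels the bound for the drift. Thus $\Phi$, stopped when it first
exceeds $4\Phi_0$, is a nonnegative supermartingale. With probability at
least $3/4$ it never exceeds $4\Phi_0$. Then $Ax-tb\le\log(4\Phi_0)\one$
after every step, and $u'=x/t$ has the desired accuracy as soon as
$t\ge\log(4\Phi_0)/\epsilon$. This takes $O(\Delta R\log^2(R)/\epsilon)$
steps.

To implement the steps, store each $x_i$ and each exponent as an affine
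function of $t$. A jump changes at most $\Delta+1$ of these functions, and
$g_i$ and $\ell_i$ can be evaluated exactly from them. Keep a stored value
$\widetilde y_a$ of each $y_a$. Refresh it after every jump that affects
row $a$, and also when its exponent has drifted by one since the last
refresh. The times of the latter events are known in advance and are kept
in a priority queue. By (\ref{eqn:drift}), there are no more such events
than steps. The rates
$p_i=\cosh\omega_i+3\sum_a|A_{ai}|\widetilde y_a$ satisfy
(\ref{eqn:rates}), and are sampled from a binary tree of partial sums. The
average time per step is $O(\Delta^2\log R)$.
\end{pf}

\section{Long Steps along the Central Path}
\label{sec:path}
We return to (\ref{eqn:bellman}) with $P$ discounted. The \emph{slack} of
$v$ is $s=c-(S-P)v$. If $x$ is a flow and $s>0$, then for every $\mu>0$
there are $x^*>0$ and $v^*$, with slack $s^*$, such that
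\begin{align}
  (S-P)^T(x^*-x)&=0,&x^*s^*&=\mu\one.
  \label{eqn:central}
\end{align}
This is the existence theorem for the central path of a strictly feasible
linear program \cite[Chapter~2]{Wright97}. The three preceding sections
allow us to change $\mu$ by a constant factor in almost linear time.

\begin{thm}
\label{thm:center}
Let $P$ be discounted, $\mu>0$ and $0<\zeta<1$. Suppose that a flow $x$
and a vector $v$ with slack $s$ satisfy
\begin{align}
  xs&\ge\tfrac14\mu\one,&x^Ts&\le4m\mu.
  \label{eqn:loose}
\end{align}
In expected time $N^{1+o(1)}\log^{O(1)}\frac1{\delta\zeta}$ one can find
$x'>0$ and $v'$, with slack $s'$, such that
$|(S-P)^T(x'-x)|_\infty\le\zeta$ and
\begin{align}
  x's'&\ge\tfrac12\mu\one,&(x')^Ts'&\le m\mu.
  \label{eqn:tight}
\end{align}
\end{thm}
\begin{pf}
The conclusion can be checked in time $O(N)$. It is therefore enough to
describe an attempt that succeeds with constant probability within the
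time bound. Attempts that fail or run too long are repeated.

Apply Theorems~\ref{thm:coord} and~\ref{thm:real} to the flow $x$. Put
$z^0=xs/\mu$, so that $z^0\ge\one/4$ and $\one^Tz^0\le4m$. We look for
$x'=xy$ and $v'=v-\mu\Psi\alpha$. With $z=xs'/\mu$ we then have
$x's'=\mu yz$. Call the pair $(y,z)$ \emph{consistent} if
\begin{align*}
  X^T(y-\one)&=0,&z&=z^0+X\Psi\alpha
\end{align*}
for some $\alpha$. For such a pair, $y-\one$ is orthogonal to $z-z^0$, so
$y^Tz$ equals the affine function
\begin{align*}
  \Gamma(y,z)=\one^Tz+y^Tz^0-\one^Tz^0.
\end{align*}

\step{A thin system.}
Let $\Theta$ be the least power of two with $\Theta\ge42m$. Consider the
following linear conditions on $\alpha,w,\lambda,y,z$:
\begin{align}
  w&=\cA w+\cB\alpha,&z&=z^0+\cC w,\label{eqn:primal}\\
  \lambda&=\cA^T\lambda+\cC^T(y-\one),&\cB^T\lambda&=0,\label{eqn:dual}\\
  \frac{z+\theta^2y}{1+\theta^2}&\ge\frac{\sqrt3\,\theta}{1+\theta^2}\one,&
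  y,z&\ge0,\label{eqn:hyper}\\
  \Gamma(y,z)&\le3m/4.&&\label{eqn:gap}
\end{align}
Here $\theta$ runs through the powers of two in $[1/\Theta,\Theta]$.

All conditions are thin except (\ref{eqn:gap}). After division by
$m+\one^Tz^0\le5m$, that condition bounds a weighted average of the
entries of $y$ and $z$. We compute the average along a balanced binary
tree, with one new variable per inner vertex, equal to a convex
combination of its two children. The whole system is then thin. Writing
each equation as two inequalities, its dimensions and the $\ell_1$-norm of
its right hand side are at most $N^{1+o(1)}$.

The system has a solution of $\ell_1$-norm at most $N^{1+o(1)}$. To see
this, take (\ref{eqn:central}) with $3\mu/4$ in place of $\mu$, and put
$y=x^*/x$ and $z=xs^*/\mu$. Then $z-z^0=Xd$ with $d=(v-v^*)/\mu$. By
(\ref{eqn:represent}) we can write $d=\Psi\alpha$ with
\begin{align*}
  |\alpha|_1\le N^{o(1)}|S^TXd|_1\le N^{o(1)}|z-z^0|_1.
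\end{align*}
So $(y,z)$ is consistent. As $yz=\frac34\one$, the condition
(\ref{eqn:hyper}) holds by the inequality between arithmetic and geometric
means, and (\ref{eqn:gap}) holds with equality. The latter gives
$|z|_1+|y|_1/4\le5m$, which bounds $\alpha$ as well. Now take
\begin{align*}
  w&=(I-\cA)^{-1}\cB\alpha=\cZ(z-z^0)+\cE\alpha,\\
  \lambda&=(I-\cA)^{-T}\cC^T(y-\one).
\end{align*}
Then (\ref{thm:real}.1) gives (\ref{eqn:primal}) and (\ref{eqn:dual}). The
norms $|w|_1$ and $|\lambda|_1$ are at most $N^{1+o(1)}$ by
(\ref{thm:real}.3) and (\ref{thm:real}.2) respectively. The tree variables
add up to $O(m\log N)$.

After scaling, Theorem~\ref{thm:ineq} therefore finds a point that
violates each condition by at most $\epsilon$, in time
$N^{1+o(1)}/\epsilon$. From now on $\alpha,w,\lambda,y,z$ denote this
point. In the averaging tree the errors add up to $O(\epsilon\log N)$.

\step{Restoring consistency.}
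Put $\widehat z=z^0+X\Psi\alpha$. By (\ref{thm:real}.1) and
(\ref{thm:real}.2), we have $|\widehat z-z|_\infty\le N^{o(1)}\epsilon$.
Next, define
\begin{align*}
  r&=\lambda-\cA^T\lambda-\cC^T(y-\one),&u&=y-\one+\cZ^Tr.
\end{align*}
From (\ref{thm:real}.1) and (\ref{thm:real}.3) we get
\begin{align*}
  (X\Psi)^T(y-\one)&=\cB^T\lambda-\cB^T(I-\cA)^{-T}r\\
  &=\cB^T\lambda-(X\Psi)^T\cZ^Tr-\cE^Tr.
\end{align*}
Hence $\Psi^TX^Tu=\cB^T\lambda-\cE^Tr$, and this vector has entries of
size at most $N^{o(1)}\epsilon$. Let $f$ solve $M^Tf=X^Tu$. Then
(\ref{thm:coord}.2) gives $|f|_\infty\le N^{o(1)}\epsilon$. The vector
$\widehat y=\one+u-Sf$ satisfies $X^T(\widehat y-\one)=0$ and
$|\widehat y-y|_\infty\le N^{o(1)}\epsilon$.

Let $\tau=1/50$. For a suitable $\epsilon$ with $1/\epsilon=N^{o(1)}$, we
have obtained a consistent pair $(\widehat y,\widehat z)$ that violates
(\ref{eqn:hyper}) by at most $\tau/4$ and (\ref{eqn:gap}) by at most
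$\tau m$.

\step{Restoring positivity.}
Put $\bar y=\widehat y+\tau\one$ and $\bar z=\widehat z+\tau z^0$. Every
entry has grown by at least $\tau/4$, so (\ref{eqn:hyper}) holds exactly
for $(\bar y,\bar z)$. The pair $(y',z')=(\bar y,\bar z)/(1+\tau)$ is a
convex combination of $(\widehat y,\widehat z)$ and $(\one,z^0)$. It is
therefore consistent, and
\begin{align*}
  (y')^Tz'=\Gamma(y',z')\le3m/4+\tau m+4\tau m=0.85m.
\end{align*}
The same bound shows that all entries of $\bar y$ and $\bar z$ are at most
$21m$. Then (\ref{eqn:hyper}) for $\theta=\Theta$ and $\theta=1/\Theta$
gives $\Theta^2\bar y_a>\bar z_a$ and $\Theta^2\bar z_a>\bar y_a$. So
$\sqrt{\bar z_a/\bar y_a}$ is within a factor $\sqrt2$ of one of the
numbers $\theta$, for which
\begin{align*}
  \sqrt3\le\bar z_a/\theta+\theta\bar y_a
  \le\tfrac3{\sqrt2}\sqrt{\bar y_a\bar z_a}.
\end{align*}
Thus $y'_az'_a\ge\frac23(1+\tau)^{-2}>0.6$. Consequently, $x'=xy'$ and
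$v'=v-\mu\Psi\alpha/(1+\tau)$ satisfy (\ref{eqn:tight}) with room to
spare.

Finally, $f$ is computed only approximately, by (\ref{prp:tools}.1). Since
$|z'|_1\le5m$ and $|x|_1\le2n/\delta$, an error of at most
$\zeta\delta/(100N)$ in each entry of $f$ preserves (\ref{eqn:tight}) and
gives $|(S-P)^T(x'-x)|_\infty\le\zeta$.
\end{pf}

\begin{thm}
\label{thm:disc}
Let $P$ be discounted, $W\ge2$, $0\le c\le W\one$ and $0<\epsilon<1$. In
expected time $N^{1+o(1)}\log^{O(1)}\frac W{\delta\epsilon}$ one can find
a solution $v\ge0$ of (\ref{eqn:bellman}) such that every solution $u$
satisfies $u\le v+\epsilon\one$.
\end{thm}
\begin{pf}
Let $\sigma$ be the mixed policy that gives equal weight to all actions of
a node. Solve $(I-P_\sigma)^Td=\one$ by (\ref{prp:tools}.1), with residual
at most $1/4$ in each entry. Then $d\ge\frac34\one$. Dividing each $d_i$
equally among the actions of node $i$ gives a flow $x\ge\one/(2m)$.

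Temporarily replace $c$ by $1/x$. Then (\ref{eqn:loose}) holds with $v=0$
and $\mu=1$. Note that (\ref{eqn:tight}) for $\mu$ implies
(\ref{eqn:loose}) for both $2\mu$ and $\mu/2$. Apply
Theorem~\ref{thm:center} repeatedly, doubling $\mu$ each time, until
(\ref{eqn:tight}) holds with $\mu\ge8n(W+2m)/\delta$. Every slack is then
at least $\mu\delta/(4n)\ge2(W+2m)$. Restoring the true costs changes each
slack by a factor in $[1/2,3/2]$, so (\ref{eqn:loose}) holds. Continue
with Theorem~\ref{thm:center}, now halving $\mu$, until (\ref{eqn:tight})
holds with $2m\mu\le\epsilon$.

There are $O(\log\frac{NW}{\delta\epsilon})$ applications in all. Choose
$\zeta$ so that their number times $\zeta$ is at most $1/4$. Then $x$
remains a flow throughout.

If $u$ solves (\ref{eqn:bellman}), so does $u'=\max(u,v)$. Hence
\begin{align*}
  \tfrac12|u'-v|_1\le x^T(S-P)(u'-v)\le x^Ts\le\epsilon/2.
\end{align*}
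The solution $\max(v,0)$ has the required properties.
\end{pf}

\section{General Positive Systems}
\label{sec:general}
In Theorem~\ref{thm:main}, the rows of $P$ may have sums above one. The
remaining step is a rescaling which reduces that case to a logarithmic
number of discounted problems.

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
Suppose first that a row $P_a$ has $d>2$ nonzero entries. Compute the sum
$P_av$ through a chain of $d-2$ new nodes with one action each, and divide
$c_a$ equally among the $d-1$ rows obtained. The size remains $O(N)$. The
vector $\xi^*$ is unchanged at the old nodes and consists of partial sums
at the new ones, so the assumptions hold with $O(NW^2)$ in place of $W$.
Eliminating the new nodes from (\ref{eqn:cert}) gives (\ref{eqn:cert}) for
the original problem. We may thus assume that every row has at most two
nonzero entries.

Start from the solution $v=\one/W$ of (\ref{eqn:bellman}). Given any
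solution $v\ge\one/W$, define $r=c+Pv$ and
\begin{align*}
  \widehat c_a&=\frac{r_a}{v_{i(a)}}-1,&
  \widehat P_{al}&=\frac{P_{al}v_l}{r_a}.
\end{align*}
Since $v\le\xi^*\le W\one$, we have $r_a\le3W^2$. So
$0\le\widehat c_a\le3W^3$, and $\widehat P_a\one=1-c_a/r_a$ shows that
$\widehat P$ is discounted with $\delta=1/(3W^3)$. Apply
Theorem~\ref{thm:disc} to
\begin{align}
  Sh\le\widehat c+\widehat Ph
  \label{eqn:scaled}
\end{align}
with accuracy $\epsilon'=\epsilon/(6W^4)$. With the resulting $h\ge0$,
replace $v$ by $v(\one+h)$. This is again a solution of
(\ref{eqn:bellman}), because for $i=i(a)$ we have $v_i\le r_a$ and
\begin{align*}
  v_i(1+h_i)\le r_a+v_i\widehat P_ah\le c_a+P_av+P_a(vh).
\end{align*}

To measure progress, write $\xi^*=v(\one+g)$ and $\bar g=|g|_\infty$. Then
$g\ge0$ and $1+\bar g\le W^2$. Since $\xi^*$ solves (\ref{eqn:bellman}),
\begin{align*}
  g_{i(a)}\le\widehat c_a+(1+\widehat c_a)\widehat P_ag
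  \le(1+\bar g)\widehat c_a+\widehat P_ag.
\end{align*}
Thus $g/(1+\bar g)$ solves (\ref{eqn:scaled}), and
$h\ge g/(1+\bar g)-\epsilon'\one$. The new value of $\bar g$ is therefore
\begin{align*}
  \max_i\frac{1+g_i}{1+h_i}-1
  \le\frac{\bar g^2}{1+2\bar g}+W^2\epsilon'
  \le\frac{\bar g}2+W^2\epsilon'.
\end{align*}
After $O(\log(W/\epsilon))$ rounds,
$\bar g\le3W^2\epsilon'=\epsilon/(2W^2)$.

Let $\sigma$ select at each node an action that minimizes $c_a+P_av$. From
$v\le\xi^*$ and Proposition~\ref{prp:bellman} we get
\begin{align*}
  c_\sigma+P_\sigma v\le\xi^*\le v+\bar gW\one\le v+\tfrac\epsilon2c_\sigma.
\end{align*}
As $1-\epsilon/2\ge1/(1+\epsilon)$, this proves (\ref{eqn:cert}). It
follows that $P_\sigma v<v$, so $\sigma$ is stabilizing and
$\xi_\sigma\le(1+\epsilon)v$. The time bound follows from
Theorem~\ref{thm:disc}.
\end{pf*}

\section{Conclusions}
For stabilizable positive systems with linear cost and finite lists of
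actions, finding a nearly optimal controller takes almost as few
operations as verifying one. This holds on every graph, and magnitudes
and accuracy enter only through logarithms. Positivity is used in two
essential ways. Conservation of mass gives the sparse coordinates, and
the maximum principle bounds the effect of each coordinate on each action.

Two questions are left open:
\begin{itemize}
\item Can the factor $N^{o(1)}$ be replaced by a power of $\log N$? All
  factors larger than that originate in Theorem~\ref{thm:coord}.
\item Can the dependence on the bound for $\xi^*$ be removed? This matters
  for long amplifying chains, where $\log W$ can be proportional to $n$.
\end{itemize}

\end{document}
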